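# Coin Flips in Tie Training: Mechanism, Erasure, and an Exponential Separation from Soft Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Tie training reduces spurious correlations in preference learning by adding equal-utility pairs whose winner is chosen by a coin flip. Its existing theory covers log-linear models and treats ties as a penalty in the expected loss. On that view the coin is dispensable, since the soft label $1/2$ gives the same loss with less variance. We prove that for neural reward models the coin is decisive. For a smooth backbone with a faster linear head, stochastic gradient descent with coin-flip ties follows gradient flow on the distance between the *hidden representations* of tied responses. With soft labels, the backbone stays at its initialization over the same horizon. We then show that one tie per spurious direction erases those directions from the first layer. The learned reward becomes nearly invariant at every input, and its loss vanishes uniformly over bounded spurious shifts. This holds for wide two-layer networks with any continuous utility, and for invertible networks of any depth on linearly independent data. Finally, we construct problems that a single coin-flip tie solves, while exponentially many soft ties leave deployment accuracy at or below chance.

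## 1 Introduction

Reward models and policies trained on human comparisons pick up attributes, such as length or formatting, that predict the preferred response without making it better. When these attributes shift at deployment, the model keeps following them.

Moya, Semendinger, Lin and Thornley (2026a) propose *tie training* as a remedy. One adds pairs of equally good responses that differ in spurious attributes, picks each winner at random, and leaves the loss unchanged. For log-linear policies with small margins, they prove that ties add curvature in spurious directions and shrink the corresponding weights. Their experiments show gains for neural networks and language models, where the theory does not apply.

The curvature explanation meets an obstacle in these models. A tie penalizes one reward difference. For a linear reward, that difference is the same whatever the content of the responses. A neural network can instead satisfy every tie it sees and keep the shortcut everywhere else. It is therefore unclear why a few ties should protect any prompt but their own.

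We show that they can, through a mechanism that the expected loss does not reveal. Our contributions are:

*(i)* We identify the mechanism. Random tie labels keep the reward head fluctuating, and these fluctuations move the backbone toward equal representations of tied responses (Theorem 4.2). The result applies to discrete-time SGD on the exact logistic loss, uniformly in the width.

*(ii)* We prove that $d_s$ ties erase $d_s$ spurious directions while the network still learns the preferences (Theorems 5.1 and 5.2). The guarantee covers inputs far from every tie, and it allows the spurious features to predict the training labels perfectly.

*(iii)* We prove that the randomness is responsible. Two labeling schemes with identical expected loss and identical expected gradient need, respectively, one tie and $e^{\Omega(d)}$ ties in dimension $d$ (Theorem 6.1).

## 2 Related Work

**Ties in preference optimization.** The guarantees of Moya et al. (2026a) and the tie-selection theory of Moya et al. (2026b) concern log-linear policies. Both average over the two orientations of a tie. After this averaging, a tie on which the model is already indifferent contributes no gradient. Our mechanism keeps acting on exactly such ties. RRM (Liu et al., 2025) gives neutral pairs soft labels, and Chen et al. (2025) model ties through modified likelihoods.

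**Learning from invariant pairs.** CoRe (Heinze-Deml and Meinshausen, 2021) and MatchDG (Mahajan et al., 2021) explicitly penalize differences between paired predictions or representations. Yang et al. (2023) prove statistical benefits of explicit consistency constraints, including for two-layer networks. GRIT (Bai et al., 2025) projects pair differences out of the inputs and gives finite-pair guarantees for linear predictors. The value of matching representations, or of removing the span of pair differences, is thus known. We show that tie training carries out these operations with no such penalty or projection.

**Label noise in SGD.** Label noise implicitly penalizes the trace of the Hessian near a manifold of minimizers (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Our drift is the gradient of the head block of this trace on the ties, so its form is predicted by that work. Gatmiry et al. (2024) prove global convergence of the sharpness flow for a class of two-layer regression models. Takakura and Suzuki (2024) study label noise with a fast second layer. Closest to our mechanism, Zhang et al. (2026) show that second-layer oscillations shrink the first layer of a linear network. We need a separate dynamical result because the strict logistic loss has no finite minimizer and the width grows as the step size shrinks. Its proof uses the stationarity identities of Yaida (2019) and classical two-time-scale averaging. To our knowledge, the selective erasure and the separation in the number of ties are new.

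## 3 Preliminaries

### 3.1 Preference Learning Setup

**Reward model.** A prompt and response are encoded as $x\in\mathbb R^d$. The reward is $r(x)=\langle a,h_W(x)\rangle$, with head $a\in\mathbb R^p$ and backbone parameter $W$ in a Euclidean space. A pair $\xi=(x,x')$ has representation gap and logit

$$\Delta_\xi(W)=h_W(x)-h_W(x'),\qquad z_\xi=\langle a,\Delta_\xi(W)\rangle .$$

Let $\sigma$ be the logistic function and $\ell(z)=-\log\sigma(z)$. A pair with label $y\in[0,1]$ has loss $y\ell(z_\xi)+(1-y)\ell(-z_\xi)$. For hard labels this is the DPO loss (Rafailov et al., 2023) of the policy $\pi\propto\pi_{\rm ref}e^{r}$.

**Strict pairs and ties.** Strict pairs follow a distribution $P$, list the preferred response first, and have $y=1$. We also have $k$ ties $(x_i,x_i')$, with gaps $\Delta_i$. Their differences span the subspace $S=\operatorname{span}\{x_i-x_i'\}$, which is not given to the learner. We compare two labeling schemes.

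- **Coin-flip ties** ($\chi=1$): $y$ is a fresh fair bit at each presentation. Equivalently, the dataset contains both orientations of each tie.
- **Soft ties** ($\chi=0$): $y=1/2$.

The loss is affine in $y$, so the two schemes have the same expected loss at every parameter.

### 3.2 Training

Each step independently draws a pair from $P$ with probability $\alpha\in(0,1)$, and a uniformly random tie otherwise. Starting from $a_0=0$, SGD makes the updates

$$
\begin{aligned}
a_{t+1}&=(1-\eta\lambda)a_t-\eta\,(\sigma(z_t)-y_t)\,\Delta_{\xi_t}(W_t),\\
W_{t+1}&=W_t-\frac{\eta}{m}\,(\sigma(z_t)-y_t)\,D\Delta_{\xi_t}(W_t)^\top a_t .
\end{aligned}\tag{1}
$$

Here $\lambda$ is weight decay on the head and $m$ is the ratio of the learning rates. For two-layer networks, $m$ will be the width and both layers will share one learning rate. Throughout, for a fixed horizon $\tau>0$, we take

$$\lambda=\eta^4,\qquad m\ge\eta^{-50},\qquad \omega=\frac{(1-\alpha)\eta^2}{16m},\qquad T=\lfloor\tau/\omega\rfloor,\qquad \Lambda=\log\frac1\lambda .$$

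The exponents are not optimized. Training stops after $T$ steps, and $\Lambda$ is the scale of the learned logits.

### 3.3 Deployment

Let $R_Q=\mathbb E_Q\,\ell(z_\xi)$ be the loss of the final model on a distribution $Q$. The class $\mathcal Q_D$ contains every distribution obtained from $P$ by moving each input along $S$ by distance at most $D$. The moves may depend on the pair and on the trained model. This includes suppressed and reversed spurious correlations.

**Definition 3.1 (Erasure).** Training *erases* $S$ if for all $\varepsilon,D>0$ there is $\tau_0$ with the following property. For every $\tau\ge\tau_0$, all sufficiently small $\eta$, and all $m\ge\eta^{-50}$, with probability at least $1-\varepsilon$:

(a) $\|h_{W_T}(x+v)-h_{W_T}(x)\|\le\varepsilon\|v\|$ for all $x\in\mathbb R^d$ and $v\in S$;

(b) $|r(x+v)-r(x)|\le\varepsilon\Lambda\|v\|$ for all $x\in\mathbb R^d$ and $v\in S$;

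(c) $\sup_{Q\in\mathcal Q_D}R_Q\le\eta^2$.

Part (c) excludes the trivial invariance of a constant reward.

## 4 Coin Flips Match Hidden Representations

### 4.1 The Representation Gap

For intuition, consider one tie with a frozen backbone, no strict data, and no weight decay. With residual $e=\sigma(z)-y$, the logit evolves as $z'=z-\eta e\|\Delta\|^2$. Stationarity of $z^2$ gives

$$2\,\mathbb E[ez]=\eta\|\Delta\|^2\,\mathbb E[e^2].$$

Under soft labels both sides vanish. Under coin flips $\mathbb E[e^2]\ge1/4$, so the residual stays correlated with the component of the head along $\Delta$. The backbone gradient $e\,D\Delta^\top a$ then has nonzero mean, and descending it shrinks $\|\Delta\|$.

This suggests studying the representation gap and its flow,

$$B(W)=\frac1k\sum_{i=1}^k\|\Delta_i(W)\|^2,\qquad \bar W'=-\chi\nabla B(\bar W),\qquad \bar W(0)=W_0. \tag{2}$$

Let $M(W)$ be the matrix with columns $\Delta_1,\dots,\Delta_k$. The best strict margin of a head that satisfies the ties is

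$$\gamma(W)=\max_{\|u\|\le1,\ M(W)^\top u=0}\ \inf_{\xi\in\operatorname{supp}P}\langle u,\Delta_\xi(W)\rangle .$$

**Assumption 4.1 (Regular path).** The path $\bar W$ exists on $[0,\tau]$, and there are $L\ge1$ and $\mu>0$ such that:

(A1) Within distance one of the path, all strict and tie gaps are $C^2$, with $\|\Delta_\xi\|,\|D\Delta_\xi\|,\|\nabla^2B\|\le L$ and $\|D^2\Delta_\xi\|\le L\sqrt m$.

(A2) On the path, $M^\top M\succeq\mu^2I$ and $\gamma\ge\mu$.

Sections 5 and 6 verify this assumption in each application.

### 4.2 Main Mechanism Result

**Theorem 4.2 (Implicit representation matching).** Under Assumption 4.1 there is $\eta_0>0$, depending only on $L,\mu,k,\alpha,\tau$, such that the following holds for $\eta\le\eta_0$. There is an event $\mathcal E$ of probability at least $1-\sqrt\eta$ with these properties.

**(i) Backbone.** On $\mathcal E$, $\ \max_{t\le T}\|W_t-\bar W(\omega t)\|\le\sqrt\eta$.

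**(ii) Strict loss.** On $\mathcal E$, $\ R_P\le\eta^3$.

**(iii) Head norm.** $\ \mathbb E\big[\|a_T\|^2\mathbf 1_{\mathcal E}\big]\le4\Lambda^2/\gamma(\bar W(\tau))^2$.

The proof is in Appendix A.

**Interpretation.** The flow (2) does not involve $P$. Strict pairs determine the head, and their gradients fade once they are fitted. Coin flips can never be fitted, so they come to determine the backbone. The strength of the spurious correlation in the training data has no effect on the limiting path.

## 5 One Tie per Direction Erases Spurious Features

### 5.1 Wide Two-Layer Networks

Write $x=(1,c,s)$, with content $c\in\mathbb R^{d_c}$ and spurious part $s\in\mathbb R^{d_s}$. Training inputs satisfy $\|c\|,\|s\|\le1$. The model is

$$r(x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\tanh(w_j^\top x),\qquad w_j\overset{\rm iid}{\sim}\mathcal N(0,I_d)\ \text{ at initialization}.\tag{3}$$

With the inner product $\langle W,W'\rangle=m^{-1}\sum_jw_j^\top w_j'$, update (1) is ordinary SGD with step size $\eta$ in both layers. The initialization and the algorithm are rotation equivariant, so these coordinates give the learner no information.

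We use *flip ties* $x_i^\pm=(1,c_i,\pm s_i)$ with $s_i\ne0$, distinct as unordered pairs. The neural experiments of Moya et al. (2026a) also build ties by flipping the sign of the spurious features.

**Theorem 5.1 (Erasure in wide networks).** Suppose $P$ has compact support, on which $u^\dagger(c)>u^\dagger(c')$ for some continuous utility $u^\dagger$. Take any flip ties such that $s_1,\dots,s_k$ span $\mathbb R^{d_s}$. Then training (3) with coin-flip labels erases the spurious subspace.

The proof is in Appendix B.

**Interpretation.** The utility can be arbitrarily complicated, and $s$ can depend on the preferences in any way. The ties may all share one content, which need not occur in $P$. The count $k=d_s$ cannot be lowered: the flow leaves unchanged the weights on any spurious direction orthogonal to all the $s_i$.

### 5.2 Networks of Any Depth

Now let $h_W(x)=G_V(Ex)$, where $E\in\mathbb R^{p\times d}$ and both parts of $W=(E,V)$ are trained. Assume that $G_V:\mathbb R^p\to\mathbb R^p$ is jointly smooth in $V$ and its input, and that for some $\nu>0$,

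$$\nu\|e-e'\|\le\|G_V(e)-G_V(e')\|\le\nu^{-1}\|e-e'\|\qquad\text{for all }V,e,e'.\tag{4}$$

Any stack of smooth residual blocks whose branches are normalized to be $\tfrac12$-Lipschitz satisfies (4), as in invertible residual networks (Behrmann et al., 2019). Initialize $E$ with iid centered Gaussian entries, and $V$ independently from any density.

**Theorem 5.2 (Erasure at any depth).** Suppose $P$ is supported on $n$ pairs, the $2(n+k)$ strict and tie inputs are linearly independent, and $p\ge n+k+1$. Then training with coin-flip labels erases $S$.

The proof is in Appendix C.

**Interpretation.** Here the ties can be arbitrary edits and the strict labels can be arbitrary. An invertible network cannot merge two distinct embeddings, so the only way to close the representation gap is to remove $S$ from the first layer.

## 6 Soft Labels Need Exponentially Many Ties

We now compare the two schemes with the same network, objective, step size, and number of steps.

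**Theorem 6.1 (Exponential separation).** Fix $\theta,\varepsilon\in(0,1)$. For infinitely many $n$ there is an instance of Section 5.1 with $n$ strict pairs, $2n$ distinct contents, $d_s=1$ and $d_c=\lceil8\log(2n)\rceil$, together with a deployment distribution $Q\in\mathcal Q_2$, such that the following holds. For every sufficiently large $\tau$, all sufficiently small $\eta$, and all $m\ge\eta^{-50}$:

**(i) One coin-flip tie succeeds.** With a single flip tie at any of the contents, $R_Q\le\eta^2$ with probability at least $1-\varepsilon$.

**(ii) Soft ties fail.** With soft flip ties at any nonempty set of at most $n^{1-\theta}$ of the contents, with probability at least $1-\varepsilon$,

$$R_P\le\eta^3,\qquad R_Q\ge2\log(1/\eta),\qquad \Pr_{\xi\sim Q}(z_\xi\ge0)\le\tfrac12+\varepsilon .$$

The proof is in Appendix D.

**Interpretation.** The soft tie budget is $n^{1-\theta}=e^{\Omega(d)}$, and the failure holds for every way of allocating it among the contents. With frozen features, it is cheaper to keep the shortcut and memorize an exception at each tie than to learn the utility. The soft gradient is the conditional expectation of the coin-flip gradient, so in this problem variance reduction removes the benefit of the method.

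## 7 Discussion

**On the training regime.** Our results require a small step size and a head that moves much faster than the backbone. The threshold $\eta_0$ depends on the problem, and the resulting widths and times are far from practical. Theorem 6.1 separates the number of ties at a common horizon. It does not exclude feature learning from soft ties on longer time scales. We report no experiments.

**On the data.** Strict preferences must be separable. Fresh annotator noise on strict pairs would also make the head fluctuate, and we do not treat that case. The erasure theorems also require the spurious variation to lie in a subspace of the network input, which may be a pretrained embedding. Theorem 4.2 does not.

**On implementation.** The mechanism needs the two orientations of a tie to be sampled independently. Placing both in the same minibatch reproduces the soft gradient exactly. Drawing one label and reusing it forever turns the tie into a strict pair.

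## 8 Conclusion

In the neural networks studied here, coin-flip ties change the representation itself. One tie per spurious direction then gives invariance at every input and vanishing loss under spurious shift. Soft labels have the same objective and can need exponentially many ties, so no analysis of the objective alone can account for this effect.

## Appendix A. Proof of the Mechanism (Theorem 4.2)

We first compute the mean backbone gradient when $W$ is frozen and the head is stationary. We then show that SGD follows this mean. Constants $c,C$ and those in $O(\cdot)$ depend only on $L,\mu,k,\alpha,\tau$, and $\eta$ is small in terms of them.

### A.1 A Neighborhood of the Path

Let $\bar W$ be a point of the path, and let $\|W-\bar W\|\le\rho\le1$. By (A1), $\|M(W)-M(\bar W)\|\le\sqrt kL\|W-\bar W\|$. For small $\rho$, the least singular value of $M(W)$ is therefore at least $\mu/2$.

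Let $u$ attain $\gamma(\bar W)$. Projecting $u$ onto the kernel of $M(W)^\top$ moves it by at most $2\|M(W)^\top u\|/\mu\le C\|W-\bar W\|$. Hence

$$\gamma(W)\ge\gamma(\bar W)-C\|W-\bar W\|.\tag{5}$$

Fix a constant $\rho$ for which also $\gamma(W)\ge\mu/2$ on this neighborhood.

### A.2 The Head at a Frozen Backbone

Fix $W$ in the neighborhood. Each head update is a gradient step on a $\lambda$-strongly convex, $(\lambda+L^2/4)$-smooth function. It is thus a $(1-\eta\lambda)$-contraction, and it preserves the ball $\|a\|\le L/\lambda$. The frozen head consequently has a unique stationary law. Write $\varphi=(\sigma(z_\xi)-y)D\Delta_\xi^\top a$ for the backbone gradient.

**Lemma A.1.** At stationarity,

$$\mathbb E\varphi=\chi\frac{(1-\alpha)\eta}{16}\nabla B(W)+O(\eta^2\Lambda^2),\qquad \mathbb E R_P\le C\lambda\Lambda^2,\qquad \|a\|_{L^2}\le\frac{3\Lambda}{2\gamma(W)} .$$

*Proof.* Put $q=(1-\alpha)/k$, $K=M^\top M$ and $\psi=\sigma-\frac12$. Introduce a second head $b=M\beta$ that uses the same samples and labels but ignores strict pairs. With $\zeta=M^\top b=K\beta$ and $\mathbf e_i$ the $i$-th basis vector,

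$$\beta'=(1-\eta\lambda)\beta-\eta\sum_i\mathbf 1\{\text{tie }i\text{ is drawn}\}(\sigma(\zeta_i)-y)\,\mathbf e_i.\tag{6}$$

The update of $b$ is also a contraction that preserves $\|b\|\le L/\lambda$. We take $(a,b)$ jointly stationary, and primes denote the next iterate. Under soft labels $b=0$, so Steps 1 and 2 concern coin flips only.

**Step 1 (Size of the fluctuations).** Let $H=(1+\|b\|^2/\eta)^{1/2}$. As a function of $b$, it has gradient $b/(\eta H)$ and Hessian at most $I/\eta$. Since $\|b'-b\|\le2\eta L$, we have $|H'-H|\le2L\sqrt\eta\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$,

$$\mathbb E[e^{H'-H}\mid b]\le1-\frac qH\sum_i\zeta_i\psi(\zeta_i)+6L^2\eta .$$

We have $t\psi(t)\ge\min(t^2,|t|)/5$ and $\|\zeta\|\ge\mu\|b\|/2$. So the sum is at least $c\min(\|b\|^2,\|b\|)$. For a large constant $C_1$, the right side is at most $1-\eta$ whenever $\|b\|\ge C_1\sqrt\eta$. Otherwise $H$ is bounded by a constant. Thus $\mathbb E[e^{H'}\mid b]\le(1-\eta)e^H+C\eta$, and stationarity gives $\mathbb Ee^H\le C$. In particular,

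$$\mathbb E\|b\|^4+\mathbb E\|\beta\|^4\le C\eta^2,\qquad \mathbb Ee^{L\|b\|}\le C.\tag{7}$$

**Step 2 (Their covariance).** Let $\delta=\beta'-\beta$, and apply $\psi$ coordinatewise. A fair label gives $\mathbb E[(\sigma(\zeta_i)-y)^2\mid\beta]=\frac14+\psi(\zeta_i)^2$. By (6) and (7),

$$\mathbb E[\delta\mid a,b]=-\eta\lambda\beta-\eta q\,\psi(\zeta),\qquad \mathbb E[\delta\delta^\top]=\frac{\eta^2q}{4}I+O(\eta^3).\tag{8}$$

Stationarity of $\beta\beta^\top$ now gives $\mathbb E[\psi(\zeta)\beta^\top+\beta\psi(\zeta)^\top]=\frac\eta4I+O(\eta^2)$. Since $\psi(\zeta)=K\beta/4+O(\|\beta\|^3)$, the matrix $\Sigma=\mathbb E[\beta\beta^\top]$ satisfies

$$K\Sigma+\Sigma K=\eta I+O(\eta^2).$$

Because $K\succeq\mu^2I/4$, this yields $\Sigma=\frac\eta2K^{-1}+O(\eta^2)$, and so $\mathbb E[\psi(\zeta)\beta^\top]=\frac\eta8I+O(\eta^2)$. For both schemes we conclude that

$$\mathbb E[\psi(\zeta_i)\,b]=\chi\frac\eta8\Delta_i+O(\eta^2).\tag{9}$$

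**Step 3 (The rest of the head).** Let $F=a-b$. The tie labels cancel in its update:

$$F'=F-\eta(\lambda F+\varrho\Delta_\xi),\qquad \varrho=\begin{cases}\sigma(z_\xi)-1&\text{on a strict pair},\\ \sigma(z_i)-\sigma(\zeta_i)&\text{on tie }i.\end{cases}$$

Let $A=\Lambda/\gamma(W)$, so that $\Lambda/L\le A\le2\Lambda/\mu$. Choose $a^*$ with $\|a^*\|\le A$, with $M^\top a^*=0$, and with all strict logits at least $\Lambda$. Set $X=\ell(z_\xi)$ on strict steps and $X=\varrho^2$ on tie steps. Since $|\ell'|\le\min(1,\ell)$, we always have $\varrho^2\le X$.

On a tie step, $\varrho\langle\Delta_i,F-a^*\rangle=\varrho(z_i-\zeta_i)\ge4\varrho^2$. On a strict step, convexity gives

$$\varrho\langle\Delta_\xi,F-a^*\rangle\ge\ell(z_\xi)-\ell(\langle a^*+b,\Delta_\xi\rangle)\ge\ell(z_\xi)-\lambda e^{L\|b\|}.$$

By (7), $\mathbb E[\varrho\langle\Delta_\xi,F-a^*\rangle]\ge\mathbb EX-C\lambda$. Also $2\langle F,F-a^*\rangle\ge\|F\|^2-A^2$. Stationarity of $\|F-a^*\|^2$ therefore gives

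$$\lambda\mathbb E\|F\|^2+2\mathbb EX\le\lambda(A^2+C)+2\eta\lambda^2\mathbb E\|F\|^2+2\eta L^2\mathbb EX .$$

Absorbing the last two terms,

$$\mathbb E\|F\|^2\le2A^2+C,\qquad \mathbb E\varrho^2\le\mathbb EX\le C\lambda\Lambda^2.\tag{10}$$

Since $\alpha\,\mathbb ER_P\le\mathbb EX$, and $A\to\infty$ as $\eta\to0$, the last two claims of the lemma follow from (7) and (10).

**Step 4 (Decorrelation).** By (10), $\|F'-F\|_{L^2}\le C\eta\sqrt\lambda\,\Lambda$. Stationarity of $\beta_iF$ gives $\mathbb E[\delta_iF]+\mathbb E[\beta_i'(F'-F)]=0$. By (8), this reads

$$\eta q\,\mathbb E[\psi(\zeta_i)F]=-\eta\lambda\,\mathbb E[\beta_iF]+\mathbb E[\beta_i'(F'-F)].$$

Cauchy–Schwarz yields $\|\mathbb E[\psi(\zeta_i)F]\|\le C\sqrt\lambda\,\Lambda$. Under soft labels this expectation is zero.

**Step 5 (Combine).** On tie $i$, the residual is $\varrho+\sigma(\zeta_i)-y$. Therefore

$$\mathbb E\varphi=\mathbb E[\varrho\,D\Delta_\xi^\top a]+q\sum_iD\Delta_i^\top\,\mathbb E[\psi(\zeta_i)(b+F)].$$

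The first term is $O(\sqrt\lambda\,\Lambda^2)$ by (10). For the second, use (9), Step 4, and $\nabla B=\frac2k\sum_iD\Delta_i^\top\Delta_i$. Since $\sqrt\lambda=\eta^2$, the first claim follows. ∎

### A.3 Averaging

**Step 1 (One block).** Divide time into blocks of $N=\lceil\eta^{-15}\rceil$ steps. Consider a block that starts at a backbone $W$ within $\rho/2$ of the path, with $\|a\|\le L/\lambda$. Throughout the block, $\|a_t\|\le L/\lambda$ and

$$\|W_t-W\|\le\epsilon_m:=\frac{N\eta L^2}{m\lambda}\le\frac{C\eta^{-18}}m\le\frac\rho2 .$$

Run a frozen head $\hat a_t$ at $W$ on the same samples, started from an independent stationary draw. Replacing $W_t$ by $W$ changes one head update by at most $C\eta\epsilon_m/\lambda$. By contraction, after $j$ steps of the block,

$$\|a_t-\hat a_t\|\le\frac{2L}\lambda(1-\eta\lambda)^j+\frac{C\epsilon_m}{\lambda^2}.\tag{11}$$

By (A1), $\varphi$ is $C/\lambda$-Lipschitz in $a$ and $C(\lambda^{-2}+\sqrt m/\lambda)$-Lipschitz in $W$. The block average of $\varphi$ thus differs from its frozen version by at most

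$$\frac{C}{N\eta\lambda^3}+C\epsilon_m\Big(\frac1{\lambda^3}+\frac{\sqrt m}\lambda\Big)\le C\eta^2 .$$

By Lemma A.1, the increment of $W$ over the block equals

$$-N\omega\big(\chi\nabla B(W)+O(\eta\Lambda^2)\big)+Y,$$

where $Y$ has conditional mean zero and $\|Y\|\le2\epsilon_m$.

**Step 2 (All blocks).** Stop at the first block boundary where $\|W_t-\bar W(\omega t)\|>\rho/2$. The martingale formed by the terms $Y$ has second moment at most $C(T/N)\epsilon_m^2\le C\eta^{-23}/m\le C\eta^{27}$. By Doob's inequality, its norm stays below $\eta$ except with probability $C\eta^{25}$.

The path $\bar W$ satisfies the same recursion without the error terms, up to a total discretization error $O(N\omega)=O(\eta)$. Since $\nabla B$ is $L$-Lipschitz on each unit ball around the path, the discrete Grönwall inequality gives $\|W_t-\bar W(\omega t)\|\le C\eta\Lambda^2$ at block boundaries. The stopping therefore never occurs. Movement within a block is at most $\epsilon_m$, which proves (i).

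**Step 3 (The last iterate).** Condition on the past at time $T-N$, on the event that (i) holds up to that time. Apply the coupling of Step 1 to the last $N$ steps. By (11), $\|a_T-\hat a_T\|\le C\eta^{24}$. Every strict logit of $(a_T,W_T)$ is then within one of the corresponding logit of $(\hat a_T,W_{T-N})$.

Since $|\ell'|\le\ell$,

$$\ell(z')\le e^{|z-z'|}\,\ell(z).\tag{12}$$

Lemma A.1 and Markov's inequality now give $R_P\le\eta^3$, except with probability $C\eta\Lambda^2$. Let $\mathcal E$ be the event that (i) and (ii) hold. Its probability is at least $1-\sqrt\eta$.

Finally, (5) gives $\gamma(W_{T-N})\ge\gamma(\bar W(\tau))-C\sqrt\eta$. The norm bound in Lemma A.1 then proves (iii). ∎

## Appendix B. Proof of Erasure in Wide Networks (Theorem 5.1)

We use two facts from Cybenko (1989). Finite sums of $\tanh$ units with biases are dense in the continuous functions on a compact set. For distinct inputs $x=(1,c,s)$, the functions $w\mapsto\tanh(w^\top x)$ are linearly independent.

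Let $g_i(w)=\tanh(w^\top x_i^+)-\tanh(w^\top x_i^-)$ and $B_1=k^{-1}\sum_ig_i^2$. Then $B(W)=m^{-1}\sum_jB_1(w_j)$. Under (2), each neuron separately follows the gradient flow $\Phi_t$ of $B_1$. Since $\nabla B_1$ is globally Lipschitz, $\Phi_t$ is a homeomorphism of $\mathbb R^d$.

Condition (A1) holds everywhere with an absolute constant $L$. Indeed, $\tanh$ and its first two derivatives are bounded, $\nabla^2B$ is block diagonal, and $\max_j\|w_j\|\le\sqrt m\,\|W\|$ for every direction $W$.

**Step 1 (Each neuron loses its spurious weights).** Write $w=(w_c,w_s)$, with the bias included in $w_c$. Put $\pi_i=w_s^\top s_i$ and $d_i^\pm=\tanh'(w^\top x_i^\pm)>0$. The flow is

$$\dot w_s=-\frac2k\sum_ig_i(d_i^++d_i^-)\,s_i,\qquad \dot w_c=-\frac2k\sum_ig_i(d_i^+-d_i^-)\,(1,c_i).$$

Since $g_i$ has the sign of $\pi_i$,

$$-\frac d{dt}\|w_s\|^2=\frac4k\sum_i|g_i|\,|\pi_i|\,(d_i^++d_i^-).\tag{13}$$

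The function $\log\tanh'$ is $2$-Lipschitz, so $|d_i^+-d_i^-|\le2|\pi_i|(d_i^++d_i^-)$. Hence $\|\dot w_c\|$ is at most $\sqrt2$ times (13). For all $t\ge0$, it follows that

$$\|w_s(t)\|\le\|w_s(0)\|,\qquad \|w_c(t)-w_c(0)\|\le\sqrt2\,\|w_s(0)\|^2.\tag{14}$$

Each trajectory is thus bounded, and along it (13) is at least a positive multiple of $\sum_i\pi_i^2$. The $s_i$ span $\mathbb R^{d_s}$, so $w_s(t)\to0$. Dominated convergence over the Gaussian initialization gives

$$\mathbb E\|w_s(t)\|^2\to0\qquad(t\to\infty).\tag{15}$$

**Step 2 (The tie gaps stay independent).** Fix $\tau$. By the uniform law of large numbers, $M^\top M$ converges in probability as $m\to\infty$, uniformly on $[0,\tau]$, to the matrix with entries $\mathbb E[g_i(\Phi_tw)g_l(\Phi_tw)]$. The $g_i$ are continuous and linearly independent, and $\Phi_tw$ has full support. So the limit is positive definite. By continuity, its least eigenvalue is bounded below on $[0,\tau]$.

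**Step 3 (A margin independent of $\tau$).** By compactness, $u^\dagger(c)-u^\dagger(c')$ has a positive minimum on $\operatorname{supp}P$. We can therefore choose a finite sum $f(c)=\sum_l\kappa_l\tanh(v_l^\top(1,c))$ with $f(c)-f(c')\ge2$ on $\operatorname{supp}P$. For $\delta>0$, define

$$\mathcal N_l=\{w:\|w_c-v_l\|\le\delta,\ \|w_s\|\le\delta\},\qquad U(w)=\sum_l\frac{\kappa_l\,\mathbf 1\{w\in\mathcal N_l\}}{\Pr(w\in\mathcal N_l)} .$$

By (14), a neuron that starts in $\mathcal N_l$ stays within $2\delta+\sqrt2\delta^2$ of $(v_l,0)$ forever. Fix $\delta$ so small that

$$\big|\mathbb E[U(w)\tanh(\Phi_t(w)^\top x)]-f(c)\big|\le\tfrac14\qquad\text{for all }t\ge0\text{ and }\|c\|,\|s\|\le1 .$$

The reflection $w_s\mapsto-w_s$ preserves $U$, $B_1$ and the Gaussian law, and so commutes with $\Phi_t$. It changes the sign of each $g_i$. Hence $\mathbb E[U(w)g_i(\Phi_tw)]=0$.

Consider the head $u_j=U(w_j(0))/(\sqrt m\,\|U\|_\infty)$, which has norm at most one. By the uniform law of large numbers, its strict logits on $[0,\tau]$ are at least $\frac{3}{2\|U\|_\infty}-o(1)$, and its tie logits are $o(1)$. By Step 2, projecting it onto the kernel of $M^\top$ changes it by $o(1)$. With probability tending to one as $m\to\infty$,

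$$\gamma(\bar W(t))\ge\gamma_0:=1/\|U\|_\infty\qquad\text{for all }t\le\tau .$$

This verifies (A2). The constant $\gamma_0$ does not depend on $\tau$.

**Step 4 (Deployment).** We may assume $\varepsilon\le\min(1,1/(8D))$. For $v\in S$ and any $x$,

$$\|h_W(x+v)-h_W(x)\|\le\varsigma(W)\|v\|,\qquad \varsigma(W)=\Big(\frac1m\sum_j\|w_{j,s}\|^2\Big)^{1/2},$$

and $\varsigma$ is Lipschitz in $W$. Put $\varepsilon'=\min(\varepsilon,\gamma_0\varepsilon^{3/2}/4)$. By (15), there is $\tau_0$ such that for each $\tau\ge\tau_0$ and all large $m$, we have $\varsigma(\bar W(\tau))\le\varepsilon'/2$ with probability at least $1-\varepsilon/8$.

Apply Theorem 4.2 conditionally on the initialization, with Markov's inequality in part (iii). For small $\eta$, with probability at least $1-\varepsilon$,

$$\varsigma(W_T)\le\varepsilon',\qquad \|a_T\|\le\frac{4\Lambda}{\gamma_0\sqrt\varepsilon},\qquad R_P\le\eta^3 .$$

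The first two bounds give (a) and (b). By (b), a shift allowed in $\mathcal Q_D$ changes any logit by at most $2D\varepsilon\Lambda\le\Lambda/4$. Inequality (12) gives $R_Q\le e^{\Lambda/4}\eta^3=\eta^2$, which is (c). ∎

## Appendix C. Proof of Erasure at Any Depth (Theorem 5.2)

**Step 1 (The flow closes the gap).** Let $J_i,J_i'$ be the Jacobians of $G_V$ at $Ex_i,Ex_i'$. They are square, and by (4) their singular values are at least $\nu$. We have

$$\nabla_EB=\frac2k\sum_i\big(J_i^\top\Delta_i\,x_i^\top-J_i'^\top\Delta_i\,x_i'^\top\big).$$

The tie inputs are linearly independent, so $\|\nabla B\|^2\ge\kappa B$ everywhere, for some $\kappa>0$. Along the flow, $B\le e^{-\kappa t}B(W_0)$ and $\frac d{dt}\sqrt B\le-\frac{\sqrt\kappa}2\|\nabla B\|$. The path therefore has finite length and exists for all time.

By (4), $\nu^2\sum_i\|E(x_i-x_i')\|^2\le kB$. With $\Pi_S$ the orthogonal projector onto $S$, the quantity $\varsigma(W)=\nu^{-1}\|E\Pi_S\|$ thus tends to zero along the flow. It is Lipschitz in $W$, and $\|h_W(x+v)-h_W(x)\|\le\varsigma(W)\|v\|$ for $v\in S$.

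**Step 2 (Almost every path is regular).** Let $\Psi(W)\in\mathbb R^{p\times(n+k)}$ collect all strict and tie gaps. The inputs are linearly independent and $G_V$ has invertible Jacobians, so $\Psi$ is a submersion.

The rank-deficient matrices form finitely many submanifolds, each of codimension at least $p-n-k+1\ge2$. The same holds for their preimages under $\Psi$. Flowing such a preimage backward adds at most one dimension, so it sweeps out a null set.

Almost surely, then, $\Psi(\bar W(t))$ has full column rank for all $t\ge0$. By smoothness and compactness, Assumption 4.1 holds on each $[0,\tau]$ with constants depending on $W_0$. For fixed $\tau$, it holds with deterministic constants outside an event of arbitrarily small probability.

**Step 3 (The final margin does not degenerate).** We claim that

$$\lim_{\gamma_0\to0}\ \sup_{\tau>0}\ \Pr\big(\gamma(\bar W(\tau))<\gamma_0\big)=0.\tag{16}$$

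Let $\Pi$ be the orthogonal projector onto the span of the tie inputs. Under the flow, $E(I-\Pi)$ is constant and $(E\Pi,V)$ evolves autonomously. Condition on $(E_0\Pi,V_0)$. This fixes the tie gaps at all times and, by Step 1, confines $(E\Pi,V)$ to a compact set. The vectors $E_0(I-\Pi)x$, over the $2n$ strict inputs $x$, still form a nondegenerate Gaussian vector $Z$.

For a $k$-dimensional subspace $\mathcal T\subset\mathbb R^p$, write $\vartheta=(E\Pi,V,\mathcal T)$. Let $\Gamma(\vartheta,Z)$ be the least singular value of the matrix of the $n$ strict gaps after projection onto $\mathcal T^\perp$. If $\mathcal T$ contains the tie gaps, then $\gamma\ge\Gamma/\sqrt n$, by taking the least-norm head in $\mathcal T^\perp$ with all strict logits equal to one.

For fixed $\vartheta$, the strict gaps have a joint density. Since $p-k\ge n$, we have $\Gamma>0$ almost surely. Moreover, $\Gamma$ is continuous and $\vartheta$ ranges over a compact set. If $\vartheta_j\to\vartheta$ and $\delta_j\to0$, Fatou's lemma gives

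$$\limsup_j\ \Pr(\Gamma(\vartheta_j,Z)\le\delta_j)\le\Pr(\Gamma(\vartheta,Z)=0)=0 .$$

So $\sup_\vartheta\Pr(\Gamma\le\delta)\to0$ as $\delta\to0$. Dominated convergence over $(E_0\Pi,V_0)$ proves (16).

**Step 4 (Deployment).** Choose $\gamma_0$ so that the probability in (16) is at most $\varepsilon/8$ for every $\tau$. Step 4 of Appendix B used only regularity of the path, decay of $\varsigma$, and a margin $\gamma_0$ at the final time. It now applies unchanged. ∎

## Appendix D. Proof of the Separation (Theorem 6.1)

**Step 1 (Many nearly independent inputs).** Expand $\tanh(\sqrt3z)=\sum_jt_j\mathsf h_j(z)$ in orthonormal Hermite polynomials. For $\|x\|^2=\|x'\|^2=3$, the limiting kernel of (3) is

$$\mathcal K(x,x')=\mathbb E[\tanh(w^\top x)\tanh(w^\top x')]=\sum_jt_j^2\,(x^\top x'/3)^j .$$

For every $\kappa>0$, infinitely many $j$ satisfy $t_j^2\ge e^{-\kappa j}$. To see this, let $Z$ be standard normal. The identity $\sqrt{j!}\,\mathsf h_j(z)=\mathbb E(z+\mathrm iZ)^j$ and the bound $\mathbb E|Z|^l\le\sqrt{l!}$ give $|\mathsf h_j(z)|\le e^{|z|\sqrt j}$ on $\mathbb C$. Exponential decay of $t_j$ would therefore make $\tanh$ entire, which it is not.

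Take $\kappa=\frac\theta4\log\frac65$, choose a large such $j$, and set $n=\lfloor(6/5)^j/8\rfloor$. A spherical cap $\{c:c^\top c_0\ge\frac12\}$ has normalized measure at most $e^{-d_c/8}$ (Ball, 1997). With $d_c=\lceil8\log(2n)\rceil$, a maximal packing thus contains $2n$ unit vectors $c_1,c_1',\dots,c_n,c_n'$ with pairwise inner products at most $\frac12$.

Combining these with $s=\pm1$ gives $4n$ inputs, and distinct ones satisfy $|x^\top x'|/3\le5/6$. The matrix $[(x^\top x'/3)^j]$ has unit diagonal and absolute off-diagonal row sums at most $\frac12$. Every term in the expansion of $\mathcal K$ is positive semidefinite. On these inputs, for large $j$,

$$\mathcal K\succeq\tfrac12t_j^2I\succeq n^{-\theta/2}I.\tag{17}$$

**Step 2 (The preferences).** Choose signs $\iota_l\in\{\pm1\}$, and let $c_l$ be preferred to $c_l'$ exactly when $\iota_l=1$. Both $P$ and $Q$ are uniform over these $n$ comparisons. Under $P$, the preferred response has $s=1$ and the other has $s=-1$. Under $Q$, these values are exchanged. The contents are distinct, so a continuous utility realizes the preferences. Theorem 5.1 then gives part (i).

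Let $\Upsilon_l=\sum_{s=\pm1}\big(h_W(1,c_l,s)-h_W(1,c_l',s)\big)$, so that $\|\Upsilon_l\|\le4$. The logits of comparison $l$ under $P$ and $Q$ satisfy

$$z_l^P+z_l^Q=\iota_l\langle a,\Upsilon_l\rangle.\tag{18}$$

Put $\delta=16n^{-\theta/4}/\sqrt\varepsilon$. Let $f_1(t)=t$ and $f_2(t)=\max(-1,\min(1,t))$, and define

$$\Xi=\sum_{f\in\{f_1,f_2\}}\ \sup_{\|u\|\le\delta\sqrt n}\ \frac1n\sum_l\iota_lf(\langle u,\Upsilon_l\rangle).$$

Both suprema are nonnegative. They depend on the features only through the Gram matrix of the $4n$ inputs, and continuously so. By the contraction principle (Ledoux and Talagrand, 1991), composing with a $1$-Lipschitz function does not increase such a supremum in expectation over uniform signs. Hence

$$\mathbb E_\iota\,\Xi\le2\delta\sqrt n\ \mathbb E_\iota\Big\|\frac1n\sum_l\iota_l\Upsilon_l\Big\|\le8\delta .$$

Fix signs for which $\Xi\le8\delta$ at the Gram matrix $\mathcal K$. This choice does not depend on the ties.

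**Step 3 (The shortcut survives the ties).** Suppose that $k\le n^{1-\theta}$ contents carry ties. Define a target vector $Y$ on the $4n$ inputs as follows. At an untied content, $Y=s$. At a tied content, for both values of $s$, let $Y=1$ if the content is preferred and $Y=-1$ otherwise. This target has tie logits zero and strict logits two. It differs from the vector $s$ in exactly $k$ entries, each by $2$.

Gaussian integration by parts gives $\mathbb E[w_s\tanh(w^\top x)]=s\,\mathbb E\tanh'(\sqrt3Z)$. So $s^\top\mathcal K^{-1}s$ is bounded by an absolute constant. By (17), for large $n$,

$$(Y^\top\mathcal K^{-1}Y)^{1/2}\le O(1)+2\sqrt{k\,n^{\theta/2}}\le3n^{1/2-\theta/4}.$$

The Gram matrix at $W_0$ converges in probability to $\mathcal K$ as $m\to\infty$. With probability tending to one, a head of norm at most $4n^{1/2-\theta/4}$ therefore realizes $Y$, and $\gamma(W_0)\ge\frac12n^{\theta/4-1/2}$. By (17), the tie gaps are also nondegenerate. The soft path is constant, so Assumption 4.1 holds.

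Apply Theorem 4.2 and Markov's inequality. For small $\eta$, with probability at least $1-\varepsilon$,

$$R_P\le\eta^3,\qquad \|2a_T/\Lambda\|\le\delta\sqrt n,\qquad \Xi\le9\delta\ \text{ at }W_T .$$

**Step 4 (Deployment failure).** Use $u=2a_T/\Lambda$ in $\Xi$. By (18), the mean of $z_l^P+z_l^Q$ is at most $9\delta\Lambda/2$. Jensen's inequality and $R_P\le\eta^3$ show that the mean of $z_l^P$ is at least $3\Lambda/4-1$. For large $n$ and small $\eta$, the mean of $z_l^Q$ is thus at most $-\Lambda/2$. Since $\ell(z)\ge-z$, we obtain $R_Q\ge\Lambda/2=2\log(1/\eta)$.

For the accuracy, note that $f_2$ is odd and $f_2(t)\ge2\cdot\mathbf 1\{t\ge1\}-1$. Hence $z_l^P+z_l^Q\ge\Lambda/2$ for at most a fraction $(1+9\delta)/2$ of the comparisons. Also, $z_l^P<\Lambda/2$ for at most a fraction $\eta^3/\ell(\Lambda/2)\le2\eta$. Every comparison with $z_l^Q\ge0$ belongs to one of these two sets. Therefore

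$$\Pr_{\xi\sim Q}(z_\xi\ge0)\le\tfrac12+\tfrac92\delta+2\eta\le\tfrac12+\varepsilon$$

for large $n$ and small $\eta$. ∎
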